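\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corol}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmq}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\XX}{\mathbb X}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\Kat}{\mathcal K}
\newcommand{\SX}{\mathcal S_{\mathcal X}(k)}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{$k$-means with learned metrics beyond Gromov--Hausdorff convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

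\begin{abstract}
Groisman, Jonckheere, Serres and Sued proved that Fr\'echet $k$-means are stable under measured Gromov--Hausdorff convergence of compact spaces, and asked about continuity for Sturm's distance. We extend their theorem to complete separable spaces that converge only in Sturm's sense, under a one-sided condition on the distances. We also find necessary and sufficient geometric conditions for stability, and we characterize the spaces at which $k$-means are continuous for Sturm's distance. The Fr\'echet mean turns out to be discontinuous at every closed Riemannian manifold with a positive continuous density. We apply the results to three situations in which Gromov--Hausdorff convergence can fail: (i) learned distances that are not uniformly consistent, (ii) $\mathrm{RCD}(K,\infty)$ spaces of unbounded dimension, and (iii) first passage percolation with heavy tails, under a moment condition that is sharp for the optimal cost.
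\end{abstract}

\maketitle

\section{Introduction}

Clustering algorithms are often run with a distance that has itself been computed from the data, such as the Isomap distance \cite{Isomap}, a diffusion distance \cite{CL} or a Fermat distance \cite{GJS}. An estimated distance may be accurate for most pairs of points and very wrong for a few. Since the $k$-means criterion is an average, one may hope that a few errors are harmless. On the other hand, any point can be chosen as a center, however small its mass. The purpose of this paper is to determine which errors matter.

For a fixed metric, the consistency of $k$-means goes back to Pollard \cite{Pollard} in Euclidean space; see \cite{Lember} for more general spaces. Fr\'echet means, the case $k=1$, are treated without uniqueness assumptions in \cite{EJ,Schotz}, and in many infinite-dimensional spaces in \cite{JaffeInf}. Jaffe \cite{JaffeK} allows the set of admissible centers to vary, provided that it converges in the Kuratowski sense inside a fixed space. Park and Jung \cite{PJ} study random domains for generalized Fr\'echet means. Mio and Needham \cite{MN} obtain stability by replacing the mean with a merge tree.

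The closest work is that of Groisman, Jonckheere, Serres and Sued \cite{GJSS}, where the metric varies as well. Their Theorem~2.1 states that, if compact metric measure spaces converge in the measured Gromov--Hausdorff (mGH) sense, then their $k$-means approach the set of $k$-means of the limit. This hypothesis requires every distance to be nearly correct. In \cite[Remark~2.4]{GJSS} they raise the question of continuity for Sturm's distance \cite{Sturm}, which measures errors on average. They observe that the two topologies agree for fully supported spaces with uniformly bounded diameters and doubling constants.

We work with convergence in Sturm's sense and assume neither compactness nor doubling.
\begin{itemize}
\item Theorem~\ref{thm:main} gives the conclusion of \cite[Theorem~2.1]{GJSS} when distances are not \emph{underestimated} in the limit. Overestimates need only be small on average. It contains that theorem as a special case.
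\item Theorem~\ref{thm:exact} gives necessary and sufficient conditions on the sequence of spaces. The obstruction is what we call a \emph{shortcut}: roughly, a point that no random point of the limit space can replace without increasing some distance.
\item Theorem~\ref{thm:sturm} answers the question of \cite{GJSS} by describing all the fully supported spaces at which $k$-means are continuous for Sturm's distance. By Corollary~\ref{cor:manifold}, continuity of the mean fails at the limit spaces of the Isomap and Fermat procedures on closed manifolds.
\end{itemize}

Two applications show how much is gained. We use the heat flow to prove that a uniform Riemannian lower Ricci bound excludes shortcuts, with no bound on the dimension (Theorem~\ref{thm:rcd}). For first passage percolation on $\ZZ^\ell$ with cost exponent $p$, we prove convergence of the $k$-means when the minimum of $2\ell$ passage times has a finite moment of order $p\ell/(p+\ell)$ (Theorem~\ref{thm:fpp}). The corresponding results of \cite{GJSS} rest on exponential moments, and mGH convergence itself needs a moment of order $\ell$. All our statements are qualitative: we prove no rates.

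Section~\ref{sec:main} contains the general results on centers and clusters. Section~\ref{sec:app} contains the applications.

\section{Main results and proofs}\label{sec:main}

\subsection{Continuity of $k$-means in the absence of shortcuts}

Fix $p\in[1,\infty)$. A \emph{metric measure space} $\X=(\XX,d,\mu)$ is a complete separable metric space with a measure $\mu\in\mathcal P_p(\XX)$, that is, a Borel probability measure with finite $p$-th moment. Full support is assumed only when stated. Recall that $\mathcal P_p(\XX)$ is complete for the Wasserstein distance $W_p$, and that finitely supported measures are dense in it \cite[Theorem~6.18]{Villani}.

Let $C_k(\XX)$ be the family of nonempty subsets of $\XX$ with at most $k$ points, with the Hausdorff distance $d_H$. Put
\[
\Phi(S,\mu)=\int d^p(y,S)\,\mu(dy),\qquad m_k(\X)=\inf_{S\in C_k(\XX)}\Phi(S,\mu),\qquad m_0(\X)=\infty .
\]
The minimizers are the $k$-means. They form a set $\SX$, and we write $\dist(S,\SX)=\inf_{S'\in\SX}d_H(S,S')$. The $k$-means problem of $\X$ is \emph{well posed} if every minimizing sequence has a convergent subsequence in $C_k(\XX)$. This holds if $\XX$ is compact. It also holds if $\XX$ is proper (closed balls are compact) and $\#\supp\mu\ge k$; see Lemma~\ref{lem:basic}.

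Given spaces $\X_n=(\XX_n,d_n,\mu_n)$, we call a sequence $S_n\in C_k(\XX_n)$ \emph{asymptotically optimal} if $\Phi(S_n,\mu_n)-m_k(\X_n)\to0$. Such sequences always exist, and they include all sequences of exact $k$-means.

We write $\X_n\to\X$ \emph{in} $Z$ if $\XX$ and all the $\XX_n$ are isometrically embedded in a complete separable metric space $(Z,d)$ and
\begin{equation}\label{eq:conv}
W_p(\mu_n,\mu)\to0,\qquad d(x,\XX_n)\to0\quad\text{for every }x\in\XX .
\end{equation}
If $\mu$ has full support, the second condition follows from the first. Sturm's distance $\mathbf D_p(\X_n,\X)$ is the infimum of $W_p(\mu_n,\mu)$ over isometric embeddings of the two spaces into a common one; the distance $\mathbf D$ of \cite{Sturm} is $\mathbf D_2$. By gluing almost optimal embeddings along $\XX$, one sees that for fully supported $\mu$ a space $Z$ as above exists if and only if $\mathbf D_p(\X_n,\X)\to0$.

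\begin{thm}\label{thm:main}
Let $\X_n\to\X$ in $Z$. Let $h_n\colon\XX_n\to\XX$ be maps such that
\begin{equation}\label{eq:oneside}
\limsup_{n\to\infty}\,\bigl(d(h_n(a_n),y)-d(a_n,y)\bigr)\le0
\end{equation}
for every bounded sequence $a_n\in\XX_n$ and every $y\in\supp\mu$. Let $k\ge1$ and let $(S_n)$ be asymptotically optimal.
\begin{enumerate}[(i)]
\item Both $m_k(\X_n)$ and $\Phi(h_n(S_n),\mu)$ converge to $m_k(\X)$.
\item If the $k$-means problem of $\X$ is well posed, then $\dist(h_n(S_n),\SX)\to0$.
\item If moreover $\supp\mu=\XX$ and $\#\XX\ge k$, then $\dist(S_n,\SX)\to0$ in $Z$.
\end{enumerate}
\end{thm}

\begin{rmq}\label{rmq:mgh}
Suppose that compact spaces converge in the mGH sense, through $\varepsilon_n$-isometries $h_n$ such that $(h_n)_\#\mu_n\to\mu$ weakly. Extend the two metrics to $\XX_n\sqcup\XX$ by
\[
d(a,y)=\inf_{a'\in\XX_n}\bigl[d_n(a,a')+\varepsilon_n+d(h_n(a'),y)\bigr].
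\]
Then $d(a,h_n(a))=\varepsilon_n$ and $d(h_n(a),y)\le d(a,y)$, so \eqref{eq:conv} and \eqref{eq:oneside} hold. Thus (ii) contains \cite[Theorem~2.1]{GJSS}. In general, \eqref{eq:oneside} allows $h_n$ to collapse large parts of $\XX_n$.
\end{rmq}

To state the exact conditions, we describe a point $a\in Z$ by the function $d_a=d(a,\cdot)$ on $\XX$. It belongs to the convex set of Kat\v etov functions \cite{Katetov},
\[
\Kat(\XX)=\{f\colon\XX\to[0,\infty)\ :\ |f(x)-f(y)|\le d(x,y)\le f(x)+f(y)\ \text{ for all }x,y\}.
\]
We reserve the name \emph{distance function} for $d_x$ with $x\in\XX$. A \emph{limit profile} of $(\XX_n)$ is a finite pointwise limit of $d_{a_n}$ along a subsequence, where $a_n\in\XX_n$.

We say that $f\in\Kat(\XX)$ is \emph{dominated} if, for every finite $A\subset\XX$ and every $\varepsilon>0$, there is a finitely supported probability measure $\lambda$ on $\XX$ with
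\[
\int d^p(x,y)\,\lambda(dx)\le f^p(y)+\varepsilon\qquad\text{for all }y\in A .
\]
Otherwise $f$ is a \emph{shortcut}. If $\lambda$ can always be taken to be a Dirac mass, we say that $f$ is \emph{dominated by points}. These notions involve only the metrics.

\begin{thm}\label{thm:exact}
Let $\XX_n$ and $\XX$ be nonempty closed subsets of $Z$ with $d(x,\XX_n)\to0$ for all $x\in\XX$. Call measures $\mu_n\in\mathcal P_p(\XX_n)$, $\mu\in\mathcal P_p(\XX)$ admissible if $W_p(\mu_n,\mu)\to0$. The following are equivalent.
\begin{enumerate}
\item[(a)] No limit profile is a shortcut.
\item[(b)] For all admissible measures and all $k$, we have $m_k(\X_n)\to m_k(\X)$.
\item[(c)] For all admissible measures with $\supp\mu=\XX$, and all $k\le\#\XX$ for which the $k$-means problem of $\X$ is well posed and has a unique solution $S$, every asymptotically optimal sequence satisfies $d_H(S_n,S)\to0$.
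\end{enumerate}
If $\XX$ is compact, the following two statements are equivalent to each other.
\begin{enumerate}
\item[(d)] For every limit profile $f$ that is not a distance function, there is a probability measure $\lambda$ on $\XX$ with $\int d^p(x,y)\,\lambda(dx)<f^p(y)$ for all $y\in\XX$.
\item[(e)] For all admissible measures and all $k\le\#\supp\mu$, every asymptotically optimal sequence satisfies $\dist(S_n,\SX)\to0$.
\end{enumerate}
\end{thm}

\begin{rmq}
Statement (e) assumes neither uniqueness nor full support. In the situation of Remark~\ref{rmq:mgh} all limit profiles are distance functions, so (d) holds vacuously. The proof also shows that if one of (b), (c), (e) fails, then it fails for $k=1$.
\end{rmq}

We need three lemmas. We use repeatedly that, for a $1$-Lipschitz function $g$,
\begin{equation}\label{eq:lip}
\bigl|\,\|g\|_{L^p(\nu)}-\|g\|_{L^p(\nu')}\bigr|\le W_p(\nu,\nu').
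\end{equation}
For a tuple $F=(f_1,\dots,f_k)$ with entries in $\Kat(\XX)\cup\{\infty\}$, put $\Phi(F,\nu)=\int\min_if_i^p\,d\nu$. For a finite measure $\nu$ on $\XX$ with finite $p$-th moment, put $m_k(\nu)=\inf_{S\in C_k(\XX)}\Phi(S,\nu)$. Fix a point $o\in\XX$.

\begin{lemm}\label{lem:basic}\leavevmode
\begin{enumerate}[(1)]
\item If $F_n\in\Kat(\XX)^k$ and $\Phi(F_n,\mu)$ is bounded, a subsequence converges pointwise to a tuple $F$ with entries in $\Kat(\XX)\cup\{\infty\}$, not all infinite. Along it, $\Phi(F_n,\mu)\to\Phi(F,\mu)$.
\item Let $\X_n\to\X$ in $Z$, and let $S_n=\{a_n^1,\dots,a_n^k\}$ be asymptotically optimal, with repetitions allowed. Every subsequence has a further subsequence along which each $d_{a_n^i}$ converges pointwise to some $f_i$, which is a limit profile or $\infty$, and
\[
\lim m_k(\X_n)=\Phi(F,\mu)\le m_k(\X).
\]
\item If $\#\supp\mu\ge k$, then $m_k(\X)<m_{k-1}(\X)$. If in addition $\XX$ is proper, the $k$-means problem is well posed.
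\end{enumerate}
\end{lemm}

\begin{proof}
(1) Every $f\in\Kat(\XX)$ is $1$-Lipschitz, so $|f-f(o)|\le d_o$. A diagonal argument on a countable dense set gives the pointwise limit. The numbers $\min_if_{n,i}(o)$ are at most $\Phi(F_n,\mu)^{1/p}+\|d_o\|_{L^p(\mu)}$, hence bounded. So some entry of $F$ is finite, $\min_if_{n,i}\le C+d_o$, and dominated convergence applies.

(2) Every element of $C_k(\XX)$ is a limit of elements of $C_k(\XX_n)$. By \eqref{eq:lip}, $\limsup m_k(\X_n)\le m_k(\X)$, and also $\Phi(S_n,\mu)-m_k(\X_n)\to0$. Now apply (1).

(3) For the first claim we may assume $k\ge2$. Take $z_1,\dots,z_k\in\supp\mu$ at mutual distances at least $6r>0$. A set of at most $k-1$ points misses one of the open balls $B(z_j,3r)$. Adding $z_j$ to it lowers its cost by at least $r^p\min_i\mu(B(z_i,r))>0$. For the second claim, apply (1) to a minimizing sequence. If $\XX$ is proper, the finite entries of $F$ are distance functions. Since $\Phi(F,\mu)=m_k(\X)<m_{k-1}(\X)$, no entry is infinite, so all the centers converge.
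\end{proof}

The next lemma is a form of the classical duality between domination by mixed strategies and best responses; see, for instance, \cite{Pearce}.

\begin{lemm}\label{lem:sep}
A function $f\in\Kat(\XX)$ is dominated if and only if $\int f^p\,d\nu\ge m_1(\nu)$ for every finite measure $\nu$ on $\XX$ with finite $p$-th moment.
\end{lemm}

\begin{proof}
For finite $A$, let $Q_A\subset\R^A$ be the closure of
\[
\operatorname{conv}\{d_x^p|_A:x\in\XX\}+[0,\infty)^A .
\]
By definition, $f$ is dominated if and only if $f^p|_A\in Q_A$ for all $A$. The linear forms that are bounded below on $Q_A$ are the nonnegative measures $\nu$ on $A$, and the infimum of $\nu$ on $Q_A$ is $m_1(\nu)$. By the separation theorem, $f$ is dominated if and only if the inequality holds for all finitely supported $\nu$. It then extends to all $\nu$ by homogeneity, density and \eqref{eq:lip}.
\end{proof}

\begin{lemm}\label{lem:select}
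If $\X_n\to\X$ in $Z$ and every limit profile is dominated by points, then there are maps $h_n$ satisfying \eqref{eq:oneside}.
\end{lemm}

\begin{proof}
Put $G(x,a)=\int(d_x-d_a)_+\,d\mu$, and let $h_n(a)$ minimize $G(\cdot,a)$ over $\XX$ up to $1/n$. Let $a_n\in\XX_n$ be bounded. Any subsequence has a further one along which $d_{a_n}$ tends to a limit profile $f$. Given a finite set $A$ and $\varepsilon>0$, choose $x\in\XX$ with $d_x\le f+\varepsilon$ on $A$. Then
\[
\lim G(x,a_n)=\int(d_x-f)_+\,d\mu\le\varepsilon+2\int d(y,A)\,\mu(dy),
\]
which can be made arbitrarily small. Hence $G(h_n(a_n),a_n)\to0$. The integrands are $2$-Lipschitz, so they tend to $0$ at every point of $\supp\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove each claim along a further subsequence of any given subsequence. We may therefore take $F$ as in Lemma~\ref{lem:basic}(2). Condition \eqref{eq:oneside} applies to subsequences, since they can be completed with points tending to $o$.

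Let $I$ be the set of indices for which $f_i$ is finite, and let $S_n^I=\{a_n^i:i\in I\}$. For $i\in I$ the sequence $a_n^i$ is bounded, and by \eqref{eq:oneside} so is $h_n(a_n^i)$. The functions $g_n^i=(d_{h_n(a_n^i)}-d_{a_n^i})_+$ are thus uniformly bounded, and they tend to $0$ on $\supp\mu$. So they tend to $0$ in $L^p(\mu)$. We have
\[
d(\cdot,h_n(S_n^I))\le d(\cdot,S_n^I)+\sum_{i\in I}g_n^i ,
\]
and $\Phi(S_n^I,\mu)\to\Phi(F,\mu)$ by dominated convergence. Consequently,
\begin{equation}\label{eq:chain}
m_k(\X)\le\Phi(h_n(S_n),\mu)\le\Phi(h_n(S_n^I),\mu)\le\Phi(F,\mu)+o(1)\le m_k(\X)+o(1).
\end{equation}
Since $m_k(\X_n)\to\Phi(F,\mu)$, this proves (i). If the problem is well posed, the minimizing sequence $h_n(S_n)$ has a subsequence converging to some $S$, and $S\in\SX$ by continuity of $\Phi(\cdot,\mu)$. This proves (ii).

In case (iii) we have $m_k(\X)<m_{k-1}(\X)$. Then \eqref{eq:chain} forces $I=\{1,\dots,k\}$, and $S$ has exactly $k$ points. Along a further subsequence, $h_n(a_n^i)\to x_i$, where $S=\{x_1,\dots,x_k\}$. By \eqref{eq:oneside}, $d_{x_i}\le f_i$. Since $\Phi(F,\mu)=\Phi(S,\mu)$ and $\mu$ has full support, the continuous functions $\min_if_i$ and $d(\cdot,S)$ coincide. Evaluate them at $x_j$. For $i\ne j$ we have $f_i(x_j)\ge d(x_i,x_j)>0$, so $f_j(x_j)=0$. This means that $a_n^j\to x_j$.
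\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{(a) implies (b).} Take $F$ as in Lemma~\ref{lem:basic}(2). Choose a Borel partition $(V_i)$ of $\XX$ such that $\min_jf_j=f_i$ on $V_i$. Let $\nu$ be a nonzero finite measure with finite $p$-th moment, and let $J=\{i:\nu(V_i)>0\}$. By Lemma~\ref{lem:sep},
\begin{equation}\label{eq:cells}
\Phi(F,\nu)=\sum_{i\in J}\int_{V_i}f_i^p\,d\nu\ \ge\ \sum_{i\in J}m_1(\nu|_{V_i})\ \ge\ m_{\#J}(\nu)\ \ge\ m_k(\nu).
\end{equation}
For $\nu=\mu$ this gives $\Phi(F,\mu)=m_k(\X)$, and (b) follows.

\emph{(a) implies (c).} With the same $F$, consider the open set $U=\{\min_if_i>d(\cdot,S)\}$ and the measures $\nu_t=\mu-t\mu|_U$ for $0<t<1$. By \eqref{eq:cells} there is $S^t\in C_k(\XX)$ with
\[
\Phi(S^t,\nu_t)\le\Phi(F,\nu_t)+t^2 .
\]
First, this gives $(1-t)\Phi(S^t,\mu)\le m_k(\X)+t^2$. Hence $S^t\to S$ as $t\to0$, by well-posedness and uniqueness. Second, since $\Phi(S^t,\mu)\ge\Phi(F,\mu)$, it gives $\Phi(F,\mu|_U)\le\Phi(S^t,\mu|_U)+t$. In the limit, $\Phi(F,\mu|_U)\le\Phi(S,\mu|_U)$. So $\mu(U)=0$, and $U$ is empty. In particular $\min_if_i$ vanishes on $S$, so each point of $S$ is the limit of one of the sequences $a_n^i$. By Lemma~\ref{lem:basic}(3), $S$ has $k$ points. Therefore all $k$ sequences are used, and $d_H(S_n,S)\to0$.

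\emph{Each of (b) and (c) implies (a).} Suppose that $d_{a_n}$ tends to a shortcut $f$ along a subsequence. By Lemma~\ref{lem:sep} and \eqref{eq:lip}, the set
\[
O=\Bigl\{\nu\in\mathcal P_p(\XX):\int f^p\,d\nu<m_1(\nu)\Bigr\}
\]
is nonempty and open. We claim that it contains a fully supported measure whose $1$-means problem is well posed and has a unique solution. We use Baire's theorem and the familiar device of adding an atom (see \cite{HL} for related results on dense uniqueness).

Call $x\in\XX$ an $\eta$-minimizer for $\nu$ if $\Phi(\{x\},\nu)\le m_1(\nu)+\eta$. Let $O_r$ be the set of $\nu\in\mathcal P_p(\XX)$ whose $\eta$-minimizers form a set of diameter at most $2r$ for some $\eta>0$. It is open by \eqref{eq:lip}. To see that it is dense, take any $\nu$, let $0<t<1$ and $\eta=tr^p/2$, and let $b$ be an $\eta$-minimizer for $\nu$. An $\eta$-minimizer $x$ for $(1-t)\nu+t\delta_b$ satisfies $t\,d^p(x,b)\le2\eta$, that is, $d(x,b)\le r$. So this measure lies in $O_r$. It tends to $\nu$ as $t\to0$, because $b$ stays bounded. The sets $\{\nu:\nu(B)>0\}$, with $B$ in a countable base of nonempty open sets, are also open and dense. By Baire's theorem, some $\mu\in O$ lies in all these sets and in every $O_{1/j}$. It has full support and all its minimizing sequences are Cauchy. This proves the claim.

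There are $\mu_n\in\mathcal P_p(\XX_n)$ with $W_p(\mu_n,\mu)\to0$: this is clear for finitely supported measures, and follows in general by density. Along our subsequence,
\[
m_1(\X_n)\le\Phi(\{a_n\},\mu_n)\longrightarrow\int f^p\,d\mu<m_1(\X).
\]
So (b) fails. Statement (c) fails too, since it would imply $m_1(\X_n)\to m_1(\X)$.

\emph{(d) implies (e).} Under (d), a limit profile $f$ that is not a distance function satisfies $\int f^p\,d\nu>m_1(\nu)$ for every nonzero finite measure $\nu$, by Fubini's theorem. In particular (a) holds, so all the inequalities in \eqref{eq:cells} are equalities for $\nu=\mu$. By Lemma~\ref{lem:basic}(3), $\#J=k$. The strict inequality then forces $f_i=d_{x_i}$ for some $x_i\in\XX$, for every $i$. Hence $a_n^i\to x_i$ and $\{x_1,\dots,x_k\}\in\SX$.

\emph{(e) implies (d).} Suppose that $d_{a_n}\to f$ along a subsequence and that no $\lambda$ as in (d) exists. The minimax theorem for continuous kernels on compact spaces gives
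\[
\max_\mu\min_x\int\bigl(d^p(x,y)-f^p(y)\bigr)\mu(dy)=\min_\lambda\max_y\int\bigl(d^p(x,y)-f^p(y)\bigr)\lambda(dx)\ge0 .
\]
So some probability measure $\mu$ has $\int f^p\,d\mu\le m_1(\mu)$. Take admissible $\mu_n\to\mu$. By (e) with $k=1$, we have $m_1(\X_n)\to m_1(\X)$. The singletons $\{a_n\}$ are then part of an asymptotically optimal sequence, and (e) gives $d(a_n,\XX)\to0$. Since $\XX$ is compact, $f$ is a distance function.
\end{proof}

\subsection{Continuity with respect to Sturm's distance}

We now fix the limit and let the approximating sequence be arbitrary. For $\X$ with full support, we say that the $k$-means are \emph{$\mathbf D_p$-continuous at $\X$} if $\dist(S_n,\SX)\to0$ whenever $\X_n\to\X$ in some $Z$ and $(S_n)$ is asymptotically optimal.

\begin{thm}\label{thm:sturm}
Let $\X$ be a metric measure space with full support.
\begin{enumerate}[(i)]
\item The $k$-means are $\mathbf D_p$-continuous at $\X$ if and only if every minimizer of $\Phi(\cdot,\mu)$ on $\Kat(\XX)^k$ consists of distance functions.
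\item For $k=1$ and $p>1$, this holds if and only if there are $b\in\XX$ and a finite measure $\pi$ on $\XX\times\XX$, with both marginals equal to $d_b^{p-1}\mu$, such that
\begin{equation}\label{eq:between}
d(x,y)=d(x,b)+d(b,y)\qquad\text{for $\pi$-almost every }(x,y).
\end{equation}
\end{enumerate}
\end{thm}

In words, the mean is continuous exactly when the weighted mass can be matched in pairs that have the mean between them. This is a weighted relative of the comparison between minimum stars and maximum matchings \cite{FM}. On a closed manifold, the cut locus prevents such a matching.

\begin{corol}\label{cor:manifold}
Let $p>1$. Let $\X=(\M,d,\mu)$, where $\M$ is a closed connected Riemannian manifold of dimension $\ell\ge1$, $d$ is the geodesic distance, and $\mu$ has a density bounded above and away from zero. Then the mean is not $\mathbf D_p$-continuous at $\X$. More precisely, $d$ extends to one additional point $*$ in such a way that each of the spaces
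\[
\X_n=\bigl(\M\cup\{*\},\ d,\ (1-\tfrac1n)\mu+\tfrac1n\delta_*\bigr)
\]
has the unique mean $*$, and $\lim m_1(\X_n)<m_1(\X)$.
\end{corol}

\begin{rmq}
These spaces are compact and fully supported, and they have a fixed diameter. So the uniform doubling assumption in \cite[Remark~2.4]{GJSS} cannot simply be dropped. In the other direction, the condition in (ii) holds if $\mu$ is a measure on a Banach space that is symmetric about a point of $\XX=\supp\mu$: match each point with its reflection.
\end{rmq}

\begin{proof}[Proof of Theorem~\ref{thm:sturm}]
(i) The function $d_o+1$ lies in $\Kat(\XX)$ and is not a distance function. Substituting it for the infinite entries of a tuple does not increase $\Phi$. So Lemma~\ref{lem:basic}(1) shows that $\Phi(\cdot,\mu)$ attains its minimum on $\Kat(\XX)^k$.

Suppose that all minimizers consist of distance functions. The minimum is then $m_k(\X)$. Let $F$ be as in Lemma~\ref{lem:basic}(2). After the substitution, $F$ becomes a minimizer. Hence it had no infinite entry, and $f_i=d_{x_i}$ for all $i$. So $a_n^i\to x_i$ and $\{x_1,\dots,x_k\}\in\SX$.

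Conversely, let $F$ be a minimizer with an entry that is not a distance function. For $f\in\Kat(\XX)$ we have $\|f-d_x\|_\infty=f(x)$. So $x\mapsto d_x$ identifies $\XX$ with a closed subset of $\Kat(\XX)$ for the uniform distance. Take
\[
Z=\XX_n=\XX\cup\{f_1,\dots,f_k\},\qquad\mu_n=\Bigl(1-\frac1n\Bigr)\mu+\frac1{nk}\sum_i\delta_{f_i}.
\]
Then $\X_n\to\X$ in $Z$. The set $\{f_1,\dots,f_k\}$ minimizes the cost of both parts of $\mu_n$, so it is a set of $k$-means of every $\X_n$. It contains a point at positive distance from $\XX$, and continuity fails.

(ii) Since $p>1$ and $\mu$ has full support, $f\mapsto\int f^p\,d\mu$ is strictly convex on $\Kat(\XX)$. Its minimizer is therefore unique, and continuity holds if and only if some $d_b$ is a minimizer. Put $\rho=d_b^{p-1}\mu$. Differentiating along segments, which is allowed because $f-d_b$ is bounded, we see that $d_b$ is a minimizer if and only if
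\begin{equation}\label{eq:first}
\int f\,d\rho\ge\int d_b\,d\rho\qquad\text{for all }f\in\Kat(\XX).
\end{equation}
If $\pi$ exists, integrating $f(x)+f(y)\ge d(x,y)=d_b(x)+d_b(y)$ against $\pi$ gives \eqref{eq:first}.

Conversely, assume \eqref{eq:first} and put $c(x,y)=d_b(x)+d_b(y)-d(x,y)\ge0$. By Kantorovich duality \cite[Theorem~5.10]{Villani}, the minimum of $\int c\,d\pi$ over measures with both marginals $\rho$ is attained. It equals the supremum of $\int(u+v)\,d\rho$ over bounded continuous $u,v$ with $u(x)+v(y)\le c(x,y)$. For such a pair, $g=d_b-(u+v)/2$ satisfies $g(x)+g(y)\ge d(x,y)$ for all $x,y$. Every function with this property lies above some $f\in\Kat(\XX)$; this is the basic step in the construction of the injective hull \cite{Isbell}, \cite[Section~3]{Lang}. Hence
\[
\int(u+v)\,d\rho=2\int(d_b-g)\,d\rho\le2\int(d_b-f)\,d\rho\le0 .
\]
So an optimal $\pi$ has zero cost, which is \eqref{eq:between}.
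\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:manifold}]
Suppose that $b$ and $\pi$ as in Theorem~\ref{thm:sturm}(ii) exist, and keep the notation $\rho$ and $c$. Some point $z\ne b$ is joined to $b$ by two distinct minimizing geodesics. Otherwise the minimizing geodesics from $b$ would depend continuously on their endpoints, and they would contract the closed manifold $\M$ to a point. Let $u_1\ne u_2$ be the unit tangent vectors at $b$ of the two geodesics, and let $\theta=|u_1+u_2|/2<1$.

Take a point $z_i\neq b$ on the $i$-th geodesic, close to $b$. Then $d_z\le d(z,z_i)+d_{z_i}$ with equality at $b$, and $d_{z_i}$ is smooth near $b$ with gradient $-u_i$ at $b$. So, uniformly over unit vectors $w$,
\[
d(z,\exp_b(sw))\le d(z,b)-s\langle u_i,w\rangle+O(s^2).
\]
Averaging over $i$ gives $c(z,\exp_b(sw))\ge(1-\theta)s-O(s^2)$. Moreover, $c(z,\cdot)$ is nondecreasing along minimizing geodesics from $b$, and $\M$ is bounded. Hence there is $\kappa>0$ such that $c(z,y)\ge\kappa\,d(b,y)$ for all $y\in\M$.

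If $c(x,y)=0$ and $d(x,z)<r$, then $c(z,y)<2r$, so $d(b,y)<2r/\kappa$. Comparing the two marginals of $\pi$, we obtain
\[
\rho(B(z,r))\le\rho(B(b,2r/\kappa)).
\]
As $r\to0$, the left side is at least a positive multiple of $r^\ell$, while the right side is $O(r^{\ell+p-1})$. This is a contradiction.

The unique minimizer $f$ on $\Kat(\M)$ is therefore not a distance function, and $\int f^p\,d\mu<m_1(\X)$ by compactness. It remains to set $d(*,\cdot)=f$.
\end{proof}

\subsection{Stability of clusters}

For $S\in C_k(\XX)$, let $\mathcal V(S)$ be the family of Voronoi cells $\{x\in\XX:d(x,b)=d(x,S)\}$, $b\in S$. Let $\mathcal U=\bigcup_{S\in\SX}\mathcal V(S)$. The following result extends \cite[Theorem~2.7]{GJSS} to our setting, by a compactness argument similar to the one used there. It also removes the assumption that $\SX$ is finite.

\begin{thm}\label{thm:clusters}
Under the assumptions of Theorem~\ref{thm:main}(ii), for every compact $Q\subset\XX$,
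\[
\lim_{n\to\infty}\ \max_{V\in\mathcal V(h_n(S_n))}\ \inf_{W\in\mathcal U}\ \sup_{v\in V\cap Q}d(v,W)=0,
\]
where an empty supremum is $0$.
\end{thm}

\begin{proof}
Otherwise, along a subsequence, there are cells $V_n$ with centers $b_n\in h_n(S_n)$ for which the infimum exceeds some $\varepsilon>0$. We may assume that $h_n(S_n)\to S\in\SX$ and $b_n\to b\in S$. Let $W\in\mathcal V(S)$ be the cell of $b$, and pick $v_n\in V_n\cap Q$ with $d(v_n,W)>\varepsilon$. We may assume that $v_n\to v$. The identity $d(v_n,b_n)=d(v_n,h_n(S_n))$ passes to the limit and gives $v\in W$, a contradiction.
\end{proof}

\section{Applications}\label{sec:app}

In each application we verify the hypotheses of Theorem~\ref{thm:main}. When the limit problem is well posed, Theorem~\ref{thm:clusters} then gives the convergence of the clusters as well.

\subsection{Distances that are consistent on average}

The following criterion does not mention an ambient space. It keeps one of the two distortion inequalities of an $\varepsilon$-isometry, and replaces the other by a bound on a single integral.

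\begin{prop}\label{prop:average}
Let $\X_n$ and $\X$ be metric measure spaces with $\supp\mu=\XX$. Let $h_n\colon\XX_n\to\XX$ be Borel maps and let $0\le\varepsilon_n\to0$. Assume that
\begin{enumerate}[(i)]
\item $W_p((h_n)_\#\mu_n,\mu)\to0$;
\item $d(h_n(a),h_n(a'))\le d_n(a,a')+\varepsilon_n$ for all $a,a'\in\XX_n$;
\item $\limsup_n\iint d_n^p\,d\mu_n\,d\mu_n\le\iint d^p\,d\mu\,d\mu$.
\end{enumerate}
Then there is a space $Z$ in which $\X_n\to\X$ and \eqref{eq:oneside} holds.
\end{prop}

\begin{proof}
Put $e_n(a,a')=d_n(a,a')+\varepsilon_n-d(h_n(a),h_n(a'))\ge0$. Since $u^p+v^p\le(u+v)^p$ for $u,v\ge0$, we have, in $L^p(\mu_n\otimes\mu_n)$,
\[
\|e_n\|_p^p\le\|d_n+\varepsilon_n\|_p^p-\|d\circ(h_n\times h_n)\|_p^p .
\]
By (i) and (iii), $\|e_n\|_p\to0$.

Fix $A=\{x_1,\dots,x_N\}\subset\XX$ and $r>0$. For large $n$ we have $\varepsilon_n\le r$, and the sets $h_n^{-1}(B(x_j,r))$ have $\mu_n$-measure bounded away from zero. Draw points $a^j$ independently from $\mu_n$ conditioned on these sets. By Markov's inequality, for large $n$ some outcome satisfies
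\[
e_n(a^i,a^j)\le r\quad(i\ne j),\qquad\sum_j\|e_n(a^j,\cdot)\|_{L^p(\mu_n)}\le r .
\]
In particular $|d_n(a^i,a^j)-d(x_i,x_j)|\le3r$. So the formula
\[
d(a,y)=\min_j\bigl[d_n(a,a^j)+2r+d(x_j,y)\bigr]
\]
extends the two metrics to a metric on $\XX_n\sqcup\XX$. By (ii), $d(h_n(a),y)\le d(a,y)$ for all $a\in\XX_n$ and $y\in\XX$. Also,
\[
d(a,h_n(a))\le\sum_je_n(a^j,a)+3r+2\,d(h_n(a),A).
\]
Together with (i), this gives $\limsup_nW_p(\mu_n,\mu)\le4r+2\Phi(A,\mu)^{1/p}$. The right side can be made arbitrarily small. To finish, let $A$ and $r$ vary slowly with $n$ and glue the resulting spaces along $\XX$.
\end{proof}

\begin{rmq}
Let $\XX_n=\{X_1,\dots,X_n\}$ be an i.i.d.\ sample from a fully supported measure on a compact space, with its empirical measure. Let $d_n$ be learned metrics that are uniformly bounded and do not depend on the order of the sample. Suppose that $\max_{\XX_n\times\XX_n}(d-d_n)\to0$ and $d_n(X_1,X_2)\to d(X_1,X_2)$, both in probability. By exchangeability, $\E\iint|d_n-d|\,d\mu_n\,d\mu_n\to0$. Applying the proposition along almost surely convergent subsequences, we find that the $k$-means are consistent in probability. No uniform upper estimate on $d_n-d$ is needed.
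\end{rmq}

\subsection{Spaces with Ricci curvature bounded below}

The $\mathrm{RCD}(K,\infty)$ spaces of \cite{AGS} include the complete weighted Riemannian manifolds, of any dimension, whose Bakry--\'Emery Ricci curvature is at least $K$. In this class, convergence in Sturm's sense is much weaker than mGH convergence. For example, take the product of a fixed compact space of the class with the unit ball of $\R^n$, weighted by a Gaussian density of covariance $n^{-2}I$. These products converge for $\mathbf D_p$, but no subsequence converges in the Gromov--Hausdorff sense.

\begin{thm}\label{thm:rcd}
Let $K\in\R$. Let $\X_n$ be $\mathrm{RCD}(K,\infty)$ spaces whose reference measures $\mu_n$ are fully supported probability measures with finite second moments. Suppose that $\X_n\to\X$ in $Z$ and $\supp\mu=\XX$. Then every limit profile is dominated by points, and $m_k(\X_n)\to m_k(\X)$ for every $k$.

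If $\#\XX\ge k$ and the $k$-means problem of $\X$ is well posed, as it is when $\XX$ is proper, then $\dist(S_n,\SX)\to0$ for every asymptotically optimal sequence.
\end{thm}

We use two known properties of the heat flow $H_t$ of $\X_n$. Let $\Ent\ge0$ be the relative entropy with respect to $\mu_n$, and let $I_K(t)=\int_0^te^{Ks}\,ds$. For $\alpha,\beta\in\mathcal P_2(\XX_n)$ with $\Ent(\beta)<\infty$, and for $t>0$,
\begin{gather}
\tfrac12e^{Kt}W_2^2(H_t\alpha,\beta)-\tfrac12W_2^2(\alpha,\beta)\le I_K(t)\bigl(\Ent(\beta)-\Ent(H_t\alpha)\bigr),\label{eq:evi}\\
W_\infty(H_t\alpha,H_t\beta)\le e^{-Kt}W_\infty(\alpha,\beta).\label{eq:winf}
\end{gather}
The first is the integrated form of the evolution variational inequality \cite{AGS}. The second is Savar\'e's contraction theorem \cite[(1.10)]{Savare}. Entropy estimates from \eqref{eq:evi} are used on converging spaces in \cite{GMS} to prove the stability of the heat flow. Here they move an arbitrary point into the region that carries the mass.

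\begin{proof}
Let $d_{a_n}\to f$ along a subsequence, to which we restrict. Fix a nonempty finite set $A\subset\XX$ and $r>0$. For $y\in A$, let $\beta_n^y$ be $\mu_n$ conditioned on the open ball $B(y,r)$ of $Z$. Since $\mu$ has full support, there is $C$ such that
\[
\Ent(\beta_n^y)=-\log\mu_n(B(y,r))\le C
\]
for all $y\in A$ and all large $n$. Fix $t>0$ so small that
\[
e^{-Kt}(f(y)+r)<f(y)+2r\quad(y\in A),\qquad 2Ce^{-Kt}I_K(t)\le\frac{r^2}{2\,\#A}.
\]
Put $\lambda_n=H_t\delta_{a_n}$. For large $n$, \eqref{eq:winf} gives $W_\infty(\lambda_n,H_t\beta_n^y)<f(y)+2r$. Inequality \eqref{eq:evi} with $\alpha=\beta=\beta_n^y$ gives $W_2^2(H_t\beta_n^y,\beta_n^y)\le r^2/(2\,\#A)$. Gluing the two couplings and using Markov's inequality, we get
\[
\lambda_n\{x:d(x,y)>f(y)+4r\}\le\frac1{2\,\#A}.
\]
So the set $Q=\{x\in Z:d(x,y)\le f(y)+4r\text{ for all }y\in A\}$ satisfies $\lambda_n(Q)\ge1/2$.

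Next, \eqref{eq:evi} with $\alpha=\delta_{a_n}$ and $\beta=\beta_n^y$ gives
\[
\Ent(\lambda_n)\le C+\frac{(d(a_n,y)+r)^2}{2I_K(t)},
\]
which is bounded in $n$. The set $U=\{x\in Z:d(x,\XX)\ge r\}$ satisfies $\mu_n(U)\to0$. The elementary inequality $\lambda_n(U)\log(1/\mu_n(U))\le\Ent(\lambda_n)+\log2$ then shows that $\lambda_n(U)\to0$. Hence $Q\setminus U$ is nonempty, and some $x\in\XX$ satisfies $d_x\le f+5r$ on $A$. Thus $f$ is dominated by points. Lemma~\ref{lem:select} and Theorem~\ref{thm:main} give the remaining claims.
\end{proof}

\begin{rmq}
The theorem is false for $\mathrm{CD}(0,\infty)$ spaces. Equip $[0,1]^3$ with the maximum norm. Let $\XX$ be the triangle spanned by the three basis vectors, and let $\mu$ be uniform on it. By symmetry and convexity, the centroid $b$ is a mean in $\XX$. Put $u(y)=\max_iy_i-\frac13$ and $v(y)=\frac13-\min_iy_i$. The derivative of the cost at $b$ in the direction $(1,1,1)$ is
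\[
p\int_{\{v>u\}}v^{p-1}\,d\mu-p\int_{\{u>v\}}u^{p-1}\,d\mu .
\]
Reflection through $b$ exchanges $u$ and $v$. It maps $\XX\cap\{v>u\}$ into $\XX\cap\{u>v\}$, and the image misses a neighborhood of the vertices. So the derivative is negative, and some point of the cube has a cost smaller than $m_1(\X)$.

This strict inequality persists for a nearby smooth, uniformly convex norm. For such a norm, the cube with density proportional to $\exp(-n\,d^2(\cdot,\XX))$ is a $\mathrm{CD}(0,\infty)$ space, because the density is log-concave (see \cite{Ohta}). If the distance in the exponent is taken to be the Euclidean one, these measures converge to $\mu$. The optimal costs do not converge to $m_1(\X)$.
\end{rmq}

\subsection{First passage percolation}

Let $\ell\ge2$, and give the edges of $\ZZ^\ell$ i.i.d.\ passage times $\tau_e$ with values in $(0,\infty)$. Let $T(x,y)$ be the infimum of the total passage time over paths from $x$ to $y$. Let $Y_x$ be the minimum of the $2\ell$ passage times at $x$, and write $Y=Y_0$.

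We recall three facts that need no moment assumption. Choose $M$ such that $\PP(\tau_e\le M)$ exceeds the critical probability of bond percolation. Let $\tilde x$ be the point of the infinite cluster of $\{e:\tau_e\le M\}$ that is closest to $x$ in the $1$-norm, with a translation invariant rule for ties.
\begin{enumerate}
\item[(F1)] There is a deterministic norm $\|\cdot\|_\tau$, independent of $M$, such that almost surely $T(\tilde0,\tilde x)-\|x\|_\tau=o(|x|)$ as $|x|\to\infty$ \cite[Theorems~1--4]{CT}.
\item[(F2)] The variable $|\tilde0|_1$ has an exponential tail \cite[Theorem~8]{CT}.
\item[(F3)] The norms $\|\cdot\|_{\tau\wedge L}$ of the truncated passage times converge to $\|\cdot\|_\tau$ as $L\to\infty$, uniformly on bounded sets \cite[Theorem~1.2]{GMPT}.
\end{enumerate}

Let $D\subset\R^\ell$ be the closure of a nonempty bounded open set, and assume that $\partial D$ is Lebesgue null. Let $\X$ be $D$ with the distance $\|x-y\|_\tau$ and the normalized Lebesgue measure. As in \cite[Section~3.5]{GJSS}, let $\X_n$ be $\XX_n=D\cap n^{-1}\ZZ^\ell$ with the distance $d_n(x,y)=T(nx,ny)/n$ and the uniform measure.

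\begin{thm}\label{thm:fpp}
Let $q=p\ell/(p+\ell)$.
\begin{enumerate}[(i)]
\item If $\E Y^q<\infty$, then almost surely $\mathbf D_p(\X_n,\X)\to0$ and, for every $k\ge1$,
\[
m_k(\X_n)\to m_k(\X),\qquad\max_{S_n\in\mathcal S_{\X_n}(k)}\ \min_{S\in\SX}d_H(S_n,S)\to0,
\]
where $d_H$ is computed with $\|\cdot\|_\tau$.
\item If $\E Y^q=\infty$, then almost surely $\limsup_nm_k(\X_n)>m_k(\X)$ for every $k\ge1$.
\end{enumerate}
\end{thm}

\begin{rmq}
We always have $q<\min(p,\ell)$; for $p=\ell=2$ the condition is $\E Y<\infty$. If $\E Y^\ell=\infty$, the Borel--Cantelli argument of Step~4 shows that the diameters of the $\XX_n$ are almost surely unbounded. So when $\E Y^q<\infty=\E Y^\ell$, the $k$-means converge although mGH convergence fails. Part (ii) concerns the optimal cost. We do not claim that the moment condition is necessary for the convergence of the centers alone.
\end{rmq}

\begin{proof}
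For (i) we apply Proposition~\ref{prop:average} to the inclusions $\XX_n\subset D$. Its first condition holds by convergence of Riemann sums. Below, $x$, $y$ and $z$ denote lattice points, and $C$ denotes constants that may change.

\emph{Step 1. Uniform estimates.} Put $\widetilde T(x,y)=T(\tilde x,\tilde y)$, which is a pseudometric. Fix $\varepsilon\in(0,1)$, and call $z$ good if
\[
\bigl|\widetilde T(z,y)-\|y-z\|_\tau\bigr|\le\varepsilon|y-z|+\Lambda\qquad\text{for all }y.
\]
By (F1), this has positive probability for a large constant $\Lambda$. Cover $D$ by finitely many boxes of diameter at most $\varepsilon$. By the ergodic theorem, almost surely, for large $n$ each of these boxes dilated by $n$ contains a good point. Given $x,y\in nD$, compare $x$ with a good point at distance at most $\varepsilon n$. The triangle inequality gives $|\widetilde T(x,y)-\|x-y\|_\tau|\le C\varepsilon n+2\Lambda$. Therefore, almost surely,
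\begin{equation}\label{eq:unif}
\max_{x,y\in nD}\bigl|\widetilde T(x,y)-\|x-y\|_\tau\bigr|=o(n).
\end{equation}
Apply this also to the passage times $\tau_e\wedge L$ with $M=L$, for which $\tilde x=x$. Truncation decreases $T$. Letting $L\to\infty$ along the integers and using (F3), we get, almost surely,
\begin{equation}\label{eq:lower}
\|a-a'\|_\tau\le d_n(a,a')+\varepsilon_n\quad\text{for all }a,a'\in\XX_n,\qquad\varepsilon_n\to0 .
\end{equation}
This is the second condition of Proposition~\ref{prop:average}. It holds without any moment assumption.

\emph{Step 2. The time needed to reach the cluster.} Assume $\E Y^q<\infty$ and put $\xi_x=T(x,\tilde x)$. We show that $\E\xi_0^q<\infty$, using the disjoint paths argument of Cox and Durrett \cite{CD}. Let $\mathcal F$ be the $\sigma$-field generated by the events $\{\tau_e\le M\}$. Given $\mathcal F$, the passage times are independent and $\PP(\tau_e>s\mid\mathcal F)\le C\,\PP(\tau_e>s)$. Two neighbors $z,z'$ are joined by $2\ell$ edge-disjoint paths: one of length $1$, $2\ell-2$ of length $3$, and one of length $9$. If $T(z,z')>9s$, each of these paths has an edge with passage time larger than $s$. Hence
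\[
\PP(T(z,z')>9s\mid\mathcal F)\le C\,\PP(\tau_e>s)^{2\ell}=C\,\PP(Y>s),
\]
and $\E[T(z,z')^q\mid\mathcal F]\le C\,\E Y^q$. Join $0$ to $\tilde0$ by an $\mathcal F$-measurable lattice path $z_0,\dots,z_R$ with $R=|\tilde0|_1$. Then $\xi_0^q\le R^q\sum_{j<R}T(z_j,z_{j+1})^q$. By (F2),
\[
\E\xi_0^q\le C\,\E[R^{q+1}]\,\E Y^q<\infty .
\]

\emph{Step 3. The upper bound on average.} For $s\ge0$, splitting the sum at $|x|=s^{p/(p+\ell)}$ gives
\[
\sum_{x\ne0}\min\Bigl(1,\frac{s^p}{|x|^{p+\ell}}\Bigr)\le Cs^q .
\]
The $\xi_x$ are identically distributed, so $\sum_{x\ne0}\min(1,\xi_x^p|x|^{-p-\ell})$ has finite expectation by Step~2. It follows that $\sum_{x\ne0}\xi_x^p|x|^{-p-\ell}<\infty$ almost surely. By Kronecker's lemma,
\[
n^{-p-\ell}\sum_{x\in nD}\xi_x^p\to0 .
\]
Now $T(x,y)\le\xi_x+\widetilde T(x,y)+\xi_y$, and $\#\XX_n$ is of order $n^\ell$. So \eqref{eq:unif} and Minkowski's inequality give the third condition of Proposition~\ref{prop:average}. Since $D$ is compact, Theorem~\ref{thm:main} proves (i).

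\emph{Step 4. The converse.} Assume $\E Y^q=\infty$. Choose a closed ball in the interior of $D$ that avoids the origin, and let $\Gamma$ be the cone that it generates. Every $x\in\Gamma$ of large norm lies in $nD$ for some integer $n\le C|x|$. The variables $Y_x$, $x\in(2\ZZ)^\ell$, are independent. For large $s$, the set $\Gamma\cap(2\ZZ)^\ell$ has at least $s^\ell/C$ points of norm less than $s$. So for every $\Lambda>0$,
\[
\sum_{x\in\Gamma\cap(2\ZZ)^\ell}\PP\bigl(Y_x^p>\Lambda|x|^{p+\ell}\bigr)=\infty .
\]
By the Borel--Cantelli lemma, $\limsup_nn^{-p-\ell}\max_{x\in nD}Y_x^p=\infty$ almost surely. Along a subsequence there are therefore points $a_n\in\XX_n$, at $d_n$-distance at least $R_n$ from all other points, with $R_n^p/\#\XX_n\to\infty$.

If the costs $m_k(\X_n)$ are unbounded, there is nothing to prove. Otherwise, for large $n$ in this subsequence, an optimal set $S_n$ must contain $a_n$ and at least one other point; in particular $k\ge2$. Since $R_n\to\infty$ and $D$ is bounded, \eqref{eq:lower} gives
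\[
d_n(a,S_n)\ge\min_{b\in S_n\setminus\{a_n\}}\|a-b\|_\tau-\varepsilon_n\qquad\text{for all }a\in\XX_n\setminus\{a_n\}.
\]
The mass of $a_n$ tends to $0$, and $S_n\setminus\{a_n\}\in C_{k-1}(D)$. By \eqref{eq:lip}, the lower limit of $m_k(\X_n)$ along the subsequence is at least $m_{k-1}(\X)$. This exceeds $m_k(\X)$ by Lemma~\ref{lem:basic}(3).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e, Metric measure spaces with Riemannian Ricci curvature bounded from below, \emph{Duke Math. J.} 163 (2014), 1405--1490.

\bibitem{CT} R.~Cerf and M.~Th\'eret, Weak shape theorem for first passage percolation with infinite passage times, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 52 (2016), 1351--1381. Numbering as in arXiv:1404.4539.

\bibitem{CL} R.~R. Coifman and S.~Lafon, Diffusion maps, \emph{Appl. Comput. Harmon. Anal.} 21 (2006), 5--30.

\bibitem{CD} J.~T. Cox and R.~Durrett, Some limit theorems for percolation processes with necessary and sufficient conditions, \emph{Ann. Probab.} 9 (1981), 583--603.

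\bibitem{EJ} S.~N. Evans and A.~Q. Jaffe, Limit theorems for Fr\'echet mean sets, \emph{Bernoulli} 30 (2024), 419--447.

\bibitem{FM} S.~P. Fekete and H.~Meijer, On minimum stars and maximum matchings, \emph{Discrete Comput. Geom.} 23 (2000), 389--407.

\bibitem{GMPT} O.~Garet, R.~Marchand, E.~B. Procaccia and M.~Th\'eret, Continuity of the time and isoperimetric constants in supercritical percolation, \emph{Electron. J. Probab.} 22 (2017). Numbering as in arXiv:1512.00742.

\bibitem{GMS} N.~Gigli, A.~Mondino and G.~Savar\'e, Convergence of pointed non-compact metric measure spaces and stability of Ricci curvature bounds and heat flows, \emph{Proc. Lond. Math. Soc.} 111 (2015), 1071--1129.

\bibitem{GJS} P.~Groisman, M.~Jonckheere and F.~Sapienza, Nonhomogeneous Euclidean first-passage percolation and distance learning, \emph{Bernoulli} 28 (2022), 255--276.

\bibitem{GJSS} P.~Groisman, M.~Jonckheere, J.~Serres and M.~Sued, $k$-means with learned metrics, arXiv:2603.14601 (2026).

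\bibitem{HL} S.~F. Huckemann and A.~Lytchak, Dense uniqueness and dense nonuniqueness of Fr\'echet means, arXiv:2610.11946 (2026).

\bibitem{Isbell} J.~R. Isbell, Six theorems about injective metric spaces, \emph{Comment. Math. Helv.} 39 (1964), 65--76.

\bibitem{JaffeK} A.~Q. Jaffe, Asymptotic theory of geometric and adaptive $k$-means clustering, arXiv:2202.13423.

\bibitem{JaffeInf} A.~Q. Jaffe, Fr\'echet means in infinite dimensions, arXiv:2410.17214.

\bibitem{Katetov} M.~Kat\v etov, On universal metric spaces, in \emph{General Topology and its Relations to Modern Analysis and Algebra VI}, Heldermann, 1988, 323--330.

\bibitem{Lang} U.~Lang, Injective hulls of certain discrete metric spaces and groups, \emph{J. Topol. Anal.} 5 (2013), 297--331.

\bibitem{Lember} J.~Lember, On minimizing sequences for $k$-centres, \emph{J. Approx. Theory} 120 (2003), 20--35.

\bibitem{MN} W.~Mio and T.~Needham, Robust representation and estimation of barycenters and modes of probability measures on metric spaces, arXiv:2505.09609.

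\bibitem{Ohta} S.~Ohta, Finsler interpolation inequalities, \emph{Calc. Var. Partial Differential Equations} 36 (2009), 211--249.

\bibitem{PJ} J.~Park and S.~Jung, Generalized Fr\'echet means with random minimizing domains and its strong consistency, arXiv:2311.10958.

\bibitem{Pearce} D.~G. Pearce, Rationalizable strategic behavior and the problem of perfection, \emph{Econometrica} 52 (1984), 1029--1050.

\bibitem{Pollard} D.~Pollard, Strong consistency of $k$-means clustering, \emph{Ann. Statist.} 9 (1981), 135--140.

\bibitem{Savare} G.~Savar\'e, Self-improvement of the Bakry--\'Emery condition and Wasserstein contraction of the heat flow in $\mathrm{RCD}(K,\infty)$ metric measure spaces, \emph{Discrete Contin. Dyn. Syst.} 34 (2014), 1641--1661. Numbering as in arXiv:1304.0643.

\bibitem{Schotz} C.~Sch\"otz, Strong laws of large numbers for generalizations of Fr\'echet mean sets, \emph{Statistics} 56 (2022), 34--52.

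\bibitem{Sturm} K.-T. Sturm, On the geometry of metric measure spaces. I, \emph{Acta Math.} 196 (2006), 65--131.

\bibitem{Isomap} J.~B. Tenenbaum, V.~de Silva and J.~C. Langford, A global geometric framework for nonlinear dimensionality reduction, \emph{Science} 290 (2000), 2319--2323.

\bibitem{Villani} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\end{thebibliography}

\end{document}
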